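# Frequency Control and Optimal Power Sharing without Communication in Combined Power and Closed Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Existing schemes for optimal power sharing between a power grid and district heating rely on network-wide information, such as the average temperature of all pipes. We show that a closed heating network provides such an average by itself: thermal expansion turns it into a pressure that every source can measure. We consider networks without heat losses and with fixed pump and valve settings. In a small-signal model where friction depends only on mass flow, we give a communication-free scheme that attains the joint heat and power optimum exactly. It is locally exponentially stable for every topology and any number of heating areas and heat pumps, once one filter time constant exceeds an explicit bound. The linear growth of this bound with the network volume cannot be improved for the scheme. Under a mild condition on the flows, no smooth time-invariant controllers that use only local temperatures and frequency are both exponentially stable and optimal, when all sources have positive costs. Finally, in a nonlinear model with a constant expansion coefficient, the heating network is passive from heat to local pressure. Stability then needs no tuning, and we bound the remaining loss of optimality.

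## Nomenclature

| Symbol | Meaning |
|---|---|
| $\omega_i,\ p^G_i,\ p^L_i$ | Frequency, generation and load at bus $i$ |
| $V_i,\ \beta_i,\ C_i$ | Volume, expansion coefficient and compliance of cell $i$ |
| $T_i,\ \pi_i$ | Temperature and pressure in cell $i$ |
| $h_j,\ k_j,\ \tau_j$ | Heat output, gain and time constant of source $j$ |
| $\theta_j,\ y_j$ | Scaled pressure and control signal at source $j$ |
| $\sigma$ | Filter time constant |

## I. Introduction

### A. Background and motivation

Primary frequency control shares power optimally without communication because frequency has three properties. It is measured locally, it takes one value across the grid at steady state, and it is a passive output for the injected power [2].

Heat pumps let district heating systems take part in this control, so a heating network needs a signal of the same kind. Local temperature is not one, since it varies across the network at steady state. Qin and Lestas [1] found that the volume-weighted average temperature has the second and third properties, and they used it to obtain stability and optimal sharing for general topologies. It lacks the first property. Evaluating it requires the temperature and volume of every pipe and junction, and the result must be sent to every source.

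This paper asks whether that infrastructure is necessary. The answer rests on the thermal expansion of water. In a closed network, the expansion of all the water is taken up by the vessels and pipe walls. The pressure therefore rises by a weighted average of all the temperature changes, and it does so everywhere.

### B. Literature survey

The thermal model used here and its passivity properties come from [3]. Electro-thermal networks with local temperature feedback are studied in [4], and decentralized temperature regulation in [5]. These schemes do not give optimal sharing under unknown loads.

Optimal sharing is obtained in [6] through communication between controllers, and in [1] through the average temperature. The recent designs [7], [8] extend it to secondary frequency control. They feed back the thermal state of the whole network, with gains computed from a network model. A similar limitation of local droop control is known for DC microgrids [9].

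Hydraulic models with compliances and vessels are analyzed in [10], where the water does not expand with temperature. Pressure is a familiar balance signal in steam and gas systems, and the exchange of energy between heat release and pressure underlies Rayleigh's criterion in acoustics [11]. We are not aware of an earlier use of thermal expansion for power sharing in a liquid network.

Our proofs use a Popov-type multiplier [12] and the low-gain argument of [13]. For slow filters, the water flow plays the role of the communication graph in the dispatch dynamics of [14].

### C. Contributions

We consider closed networks without heat losses and with fixed pump and valve settings. Our results are as follows.

1. We replace the average temperature in the control of [1] by a signal formed from the pressure and temperature at each source. In the small-signal model of Section III, this gives exact joint optimality (Theorem 6). It also gives local exponential stability under an explicit condition on one time constant (Theorem 5). Topologies, gains, expansion coefficients and coefficients of performance are arbitrary.
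2. We show that local temperatures and frequency are not enough. If two consumers return their water to the sources in different proportions, and all sources have positive costs, no smooth time-invariant controllers using these signals are both exponentially stable and optimal (Theorem 7).
3. We extend the scheme, for large filter constants, to strictly passive sources and to the converter-linked heat pump of [1] (Theorem 9). For a constant expansion coefficient, we prove passivity of a nonlinear thermo-hydraulic model. There no filter is needed and sharing is approximately optimal (Theorem 10).
4. We show that the filter cannot be dropped in general when the expansion coefficient varies, however slightly (Proposition 11).

Sections II and III describe the setting and the model. Sections IV and V treat stability and power sharing, Section VI treats general dynamics, and Section VII gives two analytical case studies. The proofs are in the Appendix.

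## II. Preliminaries

A connected power network with buses $N_e$ is coupled to heating areas indexed by $a$. We drop this index when discussing one area.

An area consists of well-mixed *cells*, which are the edges and nodes of [1]. They are joined by *links* that carry the flow, and the directed graph of nominal flows is strongly connected. The set $S$ of source cells contains a nonempty set $G$ of conventional sources, called boilers, and any number of heat pumps. Each source cell has one inlet. Heat loads act on other cells, called consumers.

**Assumption 1.** Each area is closed: its pressure is held by passive vessels, and no water is added or removed. Pump and valve settings are fixed, and heat losses are neglected.

Variables are deviations from nominal values unless stated otherwise. Units are chosen so that the density and specific heat of water equal one. The conjugate transpose of $x$ is $x^\dagger$, and a star marks an equilibrium value. Bus angles are taken modulo a uniform shift. An equilibrium is *exponentially stable* if its Jacobian is Hurwitz, which is a local property.

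## III. Model Formulation

### A. Electric power system

With bus angles $\delta_i$ and $\eta_{ik}=\delta_i-\delta_k$, the dynamics are $\dot\delta_i=\omega_i$ and

$$M_i\dot\omega_i=p^G_i-p^L_i-D_i\omega_i-\sum_{j:\,b(j)=i}p^P_j-\sum_kB_{ik}\sin\eta_{ik},\tag{1a}$$

$$\tau^G_i\dot p^G_i=-p^G_i-g_i\omega_i .\tag{1b}$$

Here $M_i,D_i>0$, and $B_{ik}=B_{ki}>0$ on each line. Equation (1b) holds at generator buses, with $\tau_i^G,g_i>0$. Elsewhere $p_i^G=0$ and $g_i=0$. Heat pump $j$ draws the power $p^P_j$ at bus $b(j)$. We write $p^U_i=D_i\omega_i$.

### B. Heating system

As in [1], [3],

$$V\dot T=-AT+Eh-h^L,\tag{2}$$

where $V=\operatorname{diag}(V_i)\succ0$ and $E$ places the outputs $h_j$ in the source cells. For $i\neq l$, the entry $-A_{il}\ge0$ is the nominal flow from cell $l$ to cell $i$. We have $A\mathbf 1=0$ and $\mathbf 1^TA=0$, and $A+A^T\succeq0$ has kernel spanned by $\mathbf 1$. The total volume is $\mathcal V=\mathbf 1^TV\mathbf 1$, and the average temperature is $\bar T=\mathbf 1^TVT/\mathcal V$.

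### C. Pressure

The mass in cell $i$ changes by $C_i\pi_i-\beta_iV_iT_i$. The compliance $C_i>0$ accounts for compressibility, wall elasticity and any vessel. The expansion coefficient $\beta_i>0$ is taken at the nominal temperature of the cell. We do not assume that the $\beta_i$ are equal, since for water the value at 90 °C is about 1.5 times that at 50 °C.

Let $q$ be the mass flow deviations on the links, and let $B_h$ be the incidence matrix, so that $B_hq$ is the net inflow. The mass and momentum balances are

$$C\dot\pi=B_hq+\operatorname{diag}(\beta)V\dot T,\qquad J\dot q=-B_h^T\pi-Rq .\tag{3}$$

The matrices $C$, $J$ and $R$ are positive diagonal and describe compliance, fluid inertia and friction. Friction is thus taken to depend only on mass flow. The deviations $q$ are of first order in $\beta$, and we neglect their effect on (2) until Theorem 9.

The total mass is fixed, so the state is restricted to $\sum_iC_i\pi_i=\sum_i\beta_iV_iT_i$. Put $C_\Sigma=\sum_iC_i$. Source $j$ reads its own pressure in units of temperature:

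$$\theta_j=\kappa\pi_j,\qquad \kappa=\frac{C_\Sigma}{\sum_i\beta_iV_i}.$$

**Lemma 2** (Synchronous pressure). *On this state space, (3) is an exponentially stable system with input $T$. Its transfer matrix $H(s)$ from $T$ to $\theta$ is proper and satisfies*

$$H(0)=\mathbf 1w^T,\qquad w_i=\frac{\beta_iV_i}{\sum_l\beta_lV_l}.$$

At steady state every source therefore reads the same weighted average $w^TT$. If the $\beta_i$ are equal, this is exactly $\bar T$.

### D. Generation control and heat pumps

Fix a constant $\alpha>0$ for each area, which weighs heat costs against electric costs. For a heat pump with coefficient of performance $C_{o,j}$, let $n_j=1/(\alpha C_{o,j})$, so that $p^P_j=h_j/C_{o,j}=\alpha n_jh_j$. For a boiler, let $n_j=0$. Every source obeys

$$\tau_j\dot h_j=-h_j+k_ju_j,\qquad u_j=n_j\omega_{b(j)}-y_j,\tag{4}$$

with $k_j>0$ and $\tau_j\ge0$. For a boiler with $y_j=\bar T$, this is the control of [1]. We use instead the local signal

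$$y_j=T_j-z_j,\qquad \sigma\dot z_j=y_j-\theta_j .\tag{5}$$

The constant $\sigma\ge0$ is the same for all sources, and $\sigma=0$ means $y_j=\theta_j$.

**Remark 3** (Interpretation). For $\sigma>0$, each source is an ordinary thermostat whose setpoint $z_j$ is adjusted using the pressure. In the Laplace domain,

$$y_j=\frac{\sigma sT_j+\theta_j}{1+\sigma s}.$$

Heat pumps respond directly to frequency, as in Mode 1 of [1]. The constants $\alpha$, $\kappa$ and $\sigma$ are agreed in advance, and nothing is exchanged during operation.

## IV. Stability of the Combined Heat and Power Network

**Assumption 4.** For the given constant loads, the network has an equilibrium with $|\eta^*_{ik}|<\pi/2$ on every line.

We need the following constants for each area. Let $K=\sum_{j\in S}k_j$ and $K_G=\sum_{j\in G}k_j$, and let $\tau=\max_{j\in G}\tau_j$.

For a source $j$, let $t^{(j)}$ solve $t^{(j)}_j=0$ and $(At^{(j)})_i=V_i$ for $i\ne j$. Then $t^{(j)}_i$ is the mean time since the water in cell $i$ last left source $j$. Define

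$$t_w=\max_{j\in S}\|t^{(j)}\|_\infty,\qquad t_p=\sup_{\operatorname{Re}s\ge0}(1+\tau|s|)\left\|\frac{H(s)-H(0)}{s}\right\|_\infty,\qquad \rho=\frac1{K_G}+\frac{4t_w}{\mathcal V},$$

where the matrix norm is the largest absolute row sum. Thus $t_w$ is a transport time and $t_p$ is a hydraulic time.

Finally, the transfer matrix from $h$ to the errors $\theta_j-\bar T$ is

$$\Delta(s)=\big(H(s)-\mathbf 1\mathbf 1^TV/\mathcal V\big)(sV+A)^{-1}E.$$

Let $\epsilon$ be the supremum of $|\Delta_{jl}(s)|$ over all entries and $\operatorname{Re}s\ge0$. By Lemma 2, $t_p$ is finite. So is $\epsilon$, because the first factor of $\Delta$ cancels the simple pole of the second at $s=0$.

**Theorem 5** (Stability). *Consider (1)–(5) under Assumptions 1 and 4. The equilibrium is exponentially stable in each of the following cases.*

*(a) $\sigma=0$, and $K\epsilon<1$ in every area.*

*(b) $\sigma\ge\max_iM_i/D_i$, and in every area*

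$$\sigma>K\rho\,(\rho\mathcal V+2\tau+t_p)+2(t_w+t_p).\tag{6}$$

The proof is in Appendix C.

In case (a) the pressure is used directly. The constant $\epsilon$ vanishes in the ideal case of equal $\beta_i$ and instantaneous hydraulics, where the boiler control coincides with that of [1].

Case (b) can be met for every network and all gains. Each area checks (6) from its own data, and the topology of the power network does not enter. Splitting a pipe into finer cells does not increase $t_w$. The price is that $\sigma$ is a multiple of the transport time.

## V. Power Sharing in the Combined Heat and Power Network

### A. Optimality with pressure measurements

The joint dispatch problem is

$$
\begin{aligned}
\min_{p^G,\,p^U,\,h}\quad&\sum_{i:\,g_i>0}\frac{(p^G_i)^2}{2g_i}+\sum_i\frac{(p^U_i)^2}{2D_i}+\sum_a\alpha_a\sum_{j\in S_a}\frac{h_j^2}{2k_j}\\
\text{s.t.}\quad&\mathbf 1^Tp^G=\mathbf 1^T p^L+\mathbf 1^Tp^U+\mathbf 1^Tp^P,\qquad \mathbf 1^Th=\mathbf 1^Th^L\ \text{ in every area}.
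\end{aligned}\tag{7}
$$

This is the joint problem of [1] with the heat pump costs of its Mode 1 included. A feasible point is optimal if and only if there are multipliers $\omega$ and $\lambda_a$ with

$$p^G_i=-g_i\omega,\qquad p^U_i=D_i\omega,\qquad h_j=k_j(n_j\omega-\lambda_a).\tag{8}$$

**Theorem 6** (Optimality). *For every $\sigma\ge0$, every equilibrium of (1)–(5) solves (7), with $\lambda_a=w^TT^*$. If the readings are instead $\theta_j^*=\lambda_a+e_j$, for any numbers $\lambda_a$ and errors $e_j$, the equilibrium cost exceeds the optimum by at most*

$$\frac12\sum_a\alpha_a\sum_{j\in S_a}k_je_j^2 .\tag{9}$$

The proof is in Appendix B.

### B. Impossibility without pressure measurements

Suppose that the sources of an area use arbitrary finite-dimensional $C^1$ controllers

$$\dot\xi_j=F_j(\xi_j,T_j,T_j^{\rm in},\omega_{b(j)}),\qquad h_j=G_j(\xi_j,T_j,T_j^{\rm in},\omega_{b(j)}).\tag{10}$$

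Here $T^{\rm in}_j$ is the inlet temperature, and a boiler may also read the frequency at a bus of its choice. The controllers may be designed with full knowledge of the network, but they do not know the loads.

Let $\bar S$ be the set of non-source cells, and let $\Lambda=-A_{S\bar S}A_{\bar S\bar S}^{-1}$. The entry $\Lambda_{ji}$ is the fraction of the water leaving cell $i$ whose next source is $j$.

**Theorem 7** (Impossibility). *Suppose that two consumers of this area have different columns in $\Lambda$, and let the other areas use any $C^1$ controllers. If the network has an exponentially stable equilibrium at zero load, then there are arbitrarily small loads for which the nearby equilibrium does not solve (7).*

The proof is in Appendix D. The hypothesis holds, for example, on a ring on which two sources alternate with two consumers. The proof uses the positive cost of the heat pumps. A costless heat pump, as in Mode 2 of [1], makes $\lambda_a$ proportional to the frequency, and that case is not covered.

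**Remark 8** (Other hydraulic effects). Optimality requires only that the readings agree at steady state. Gauge errors, buoyancy and temperature-dependent friction cause disagreements, whose cost is quadratic by (9).

Valve movements also change the pressure drops. However, when the return pipes mirror the supply pipes, the steady drops in the two layers cancel [15, Sec. 3.2]. The mean of the supply and return pressure is then common to all stations for any valve settings, so using it as the reading preserves optimality at equilibrium.

## VI. General Passive Dynamics

### A. General sources

We now replace (1b) and (4) by general systems, with input $-\omega_i$ and output $p^G_i$ for a generator, and input $u_j$ and output $h_j$ for a heat source. We also allow the converter-linked heat pump of [1], attached by one line and with $\bar T$ replaced by $y_j$:

$$\dot\eta_j=\omega_{b(j)}-y_j/n_j,\qquad p_j^P=B_j\sin\eta_j,\qquad B_j>0,\quad|\eta_j^*|<\pi/2 .\tag{11}$$

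**Theorem 9** (General sources). *Let Assumptions 1 and 4 hold, and let at most one heat pump per area obey (11). Let all other sources and generators be $C^1$ systems whose linearizations have Hurwitz state matrices and transfer functions with positive real part on $\operatorname{Re}s\ge0$.*

*(a) The equilibrium is exponentially stable for all sufficiently large $\sigma$.*

*(b) The same holds if the flow deviations enter (2) through any fixed linear term $Fq$, provided that the $\beta_i$ are scaled by a sufficiently small common factor.*

*(c) Suppose that the steady-state input of each of these systems is the derivative of a convex cost at its output. Then the equilibrium solves (7) with these costs, and with zero cost for the heat pumps (11).*

The proof is in Appendix E. Part (c) recovers the Mode 2 optimum of [1] without communication.

### B. Nonlinear heating network

If the expansion coefficient is one constant $\beta$, no filter is needed, and the heating network need not be linearized.

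Let cell $i$ hold a mass $m_i>0$ and a heat content $U_i$, so that its temperature is $U_i/m_i$, measured from a reference common to all cells. Its volume is

$$v_i=m_i+\beta U_i=v_i^0+C_i\pi_i>0 .$$

Link $e$ carries a volume flow $f_e$ of either sign, drawn from its current upstream cell $o(e)$. Conservation of mass, heat and momentum gives

$$
\begin{aligned}
\dot m&=B_h\big(f_e\,m_{o(e)}/v_{o(e)}\big)_e,\\
\dot U&=B_h\big(f_e\,U_{o(e)}/v_{o(e)}\big)_e+h^0+Eh-h^L,\\
J\dot f&=-B_h^T\pi-r(f).
\end{aligned}\tag{12}
$$

Here $h^0$ is the nominal net heat injection. Each $r_e(f_e)$ is a locally Lipschitz, strictly increasing function that accounts for friction and pumps. In contrast to (3), friction depends on volume flow. The nominal state is an equilibrium with $\pi=0$ and $f=f^0$. We put $\mathcal V=\mathbf 1^Tm$, which is constant, and use

$$y_j=\theta_j=\kappa\pi_j,\qquad \kappa=C_\Sigma/(\beta\mathcal V).$$

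A tilde denotes a deviation from the equilibrium. We call a locally Lipschitz source or generator *strictly passive* if two conditions hold near the equilibrium.

1. It has a $C^1$ storage function with a strict local minimum there, whose derivative is at most the product of the input and output deviations minus a term $\phi\ge0$.
2. The equilibrium is the only solution that stays nearby for all $t\in\mathbb R$ with $\phi\equiv0$. Here a solution includes its input.

This covers (1b), (4) and the input strictly passive systems of [1].

**Theorem 10** (Passivity, stability and power sharing). *Consider (1a) and (12) with strictly passive sources and generators. Take an equilibrium that satisfies Assumption 4 and whose flows $f^*$ form a strongly connected directed graph in each area.*

*(a) Each area is passive from $\tilde h$ to $\tilde\theta$.*

*(b) Every solution whose electric, source, pressure and flow states start near the equilibrium converges to it. The initial masses may be any positive numbers with sum $\mathcal V$.*

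*(c) Suppose that the static characteristics are those of (1b) and (4). Suppose that any two sources of an area are joined by a path on which the Lipschitz constants of the $r_e$, between $f_e^0$ and $f^*_e$, sum to at most $\ell$. With $d=\frac12\|Eh^*-h^L\|_1$, the equilibrium cost exceeds the optimum of (7) by at most*

$$\frac18\sum_a\alpha_aK_a\left(\frac{C_{\Sigma,a}\,\ell_a\,d_a}{\mathcal V_a}\right)^2 .\tag{13}$$

The proof is in Appendix F. Parts (a) and (b) place no restriction on the gains or the hydraulic parameters, and they allow flows to reverse.

## VII. Case Studies

### A. Case study 1: Necessity of the filter

Consider a ring of $n$ equal cells with unit flow, where $n$ is a multiple of four. Its only source is a boiler of gain $k$ in cell 1. Let $\beta_i=\beta_s$ in the first $3n/4$ cells and $\beta_i=\beta_r$ in the rest.

**Proposition 11.** *For any $\beta_s>\beta_r>0$ there are $k$ and $n$ with the following property. For any fixed $C$, $J$, $R$ and $\tau$, there is $c>0$ such that (2)–(5) is unstable whenever $\mathcal V$ is sufficiently large and $0\le\sigma\le c\mathcal V$.*

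The proof is in Appendix G. In this family $t_w\le\mathcal V$ and $t_p$ is independent of $\mathcal V$, so the right side of (6) is $O(\mathcal V)$. The order of the bound in the volume is therefore sharp for the scheme (5).

### B. Case study 2: Orders of magnitude

The following values are illustrative. Take $\mathcal V=5000\ \mathrm{m^3}$, $\beta=5\times10^{-4}\ \mathrm{K^{-1}}$ and $C_\Sigma=5\ \mathrm{m^3/bar}$. The pressure then changes by $0.5$ bar per kelvin of average temperature, and a gauge error of 10 mbar corresponds to $0.02$ K.

Suppose that the path between the sources loses $2.5$ bar at $0.5\ \mathrm{m^3/s}$, with quadratic friction. Then $C_\Sigma\ell\approx50$ s. A total gain of about $2.1$ MW/K gives $\mathcal V/K\approx10^4$ s.

For an area with boilers only, a load increase $d$ has the optimal cost $\alpha d^2/(2K)$. By (13), the relative excess cost is at most about

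$$\tfrac14\,(C_\Sigma\ell K/\mathcal V)^2<10^{-5}.$$

## VIII. Conclusion

In a closed heating network, pressure can play the part that frequency plays in a power grid. In the small-signal model, one pressure gauge per source gives stable and exactly optimal sharing without communication. Under the conditions of Theorem 7, local temperatures and frequency cannot do so.

The results are analytical and have not been tested by simulation or experiment. They require passive pressure holding, with vessels sized so that the pressure signal is measurable and stays within the ratings. Heat losses, active pressure holding and stability under moving consumer valves remain open.

## IX. Appendix

### A. Proof of Lemma 2

Use the states $q$ and $x=C\pi-\operatorname{diag}(\beta)VT$, for which $\dot x=B_hq$ and $\mathbf 1^Tx=0$. The system is then in state-space form, so $H$ is proper.

For $T=0$, the energy $\frac12(\pi^TC\pi+q^TJq)$ has derivative $-q^TRq$. If $q\equiv0$, then $B_h^T\pi=0$, so $\pi$ is uniform, and $\mathbf 1^Tx=0$ forces $\pi=0$. LaSalle's theorem gives stability.

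At a steady state with constant $T$, we have $B_hq=0$, and hence $q^TRq=-q^TB_h^T\pi=0$. So $q=0$ and $\pi$ is uniform. By $\mathbf 1^Tx=0$, its value is $\sum_i\beta_iV_iT_i/C_\Sigma$. ∎

### B. Proof of Theorem 6

At an equilibrium the frequencies have a common value $\omega^*$. Summing (1a) over the buses and (2) over the cells gives the constraints of (7). By (5), $y_j^*=\theta_j^*$. Hence $p^{G}_i=-g_i\omega^*$, $p_i^U=D_i\omega^*$ and $h_j=k_j(n_j\omega^*-\theta_j^*)$.

Add to the cost in (7) the terms

$$\omega^*\big(\mathbf 1^Tp^G-\mathbf 1^Tp^L-\mathbf 1^Tp^U-\mathbf 1^Tp^P\big)+\sum_a\alpha_a\lambda_a\big(\mathbf 1^Th-\mathbf 1^Th^L\big)_a .$$

The resulting Lagrangian is minimized at (8) with $\omega=\omega^*$, and its minimum is at most the optimal cost. The equilibrium is feasible, and it differs from this minimizer only by $-k_je_j$ in each $h_j$. Its cost is therefore the minimum plus (9). In the model (3), Lemma 2 gives $e_j=0$ for $\lambda_a=w^TT^*$. ∎

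### C. Proof of Theorem 5

Suppose that the Jacobian has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. We denote the components of its eigenvector by the names of the variables, and show that they all vanish. Let $L$ be the Laplacian of the power network with the positive weights $B_{ik}\cos\eta^*_{ik}$.

*Step 1: $s=0$.* The eigenvector satisfies the steady-state relations of Appendix B with zero loads. So it solves (7) with zero loads, and $h$, $\omega$ and $p^G$ vanish. A boiler then gives $w^TT=0$, and $AT=0$ gives $T=0$. It follows that $\pi$, $q$ and $z$ vanish and that $L\delta=0$.

From now on $s\neq0$.

*Step 2: the power network.* Put $\mu=1$ in case (a), and $\mu=1+1/(\sigma s)$ in case (b). For any $t\ge0$ we have $\operatorname{Re}[\mu(1+ts)]\ge1$.

Let $P$ be the vector of heat pump powers at the buses. Then $Y\omega=-P$, where

$$Y=\operatorname{diag}\Big(M_is+D_i+\frac{g_i}{1+\tau^G_is}\Big)+\frac Ls .$$

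In case (b),

$$\operatorname{Re}[\bar\mu(M_is+D_i)]\ge D_i-\frac{M_i}\sigma\ge0,\qquad \operatorname{Re}\frac{\bar\mu}s=\operatorname{Re}\frac1s+\frac1{\sigma|s|^2}>0,$$

$$\operatorname{Re}\frac{\bar\mu}{1+ts}=\frac{\operatorname{Re}[\mu(1+ts)]}{|1+ts|^2}>0 .$$

The same three quantities are nonnegative in case (a). Hence

$$\operatorname{Re}(\mu P^\dagger\omega)=-\operatorname{Re}(\bar\mu\,\omega^\dagger Y\omega)\le0 .$$

By (4), $(1+\tau_js)h_j/k_j+y_j=n_j\omega_{b(j)}$. Multiply this by $\alpha\mu\bar h_j$ and sum over all sources. The right side becomes $\mu P^\dagger\omega$, so

$$\sum_a\alpha_a\big[\mathcal D+\operatorname{Re}(\mu h^\dagger y)\big]_a\le0,\qquad \mathcal D:=\sum_{j\in S}\frac{|h_j|^2}{k_j}.\tag{14}$$

We show that each bracket is positive unless $h=0$ in that area. Fix an area with $h\ne0$, and write $\hat h=\|h\|_1$ and $\hat T=\|T\|_\infty$. The Cauchy–Schwarz inequality and (2) give

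$$\hat h^2\le K\mathcal D,\qquad (sV+A)T=Eh,\qquad \mathbf 1^Th=s\mathcal V\bar T.\tag{15}$$

The matrix $sV+A$ is strictly diagonally dominant, and hence invertible.

*Step 3: case (a).* Here $y=\mathbf 1\bar T+\Delta(s)h$. By (15),

$$\operatorname{Re}h^\dagger y\ge\mathcal V|\bar T|^2\operatorname{Re}s-\epsilon\hat h^2\ge-K\epsilon\,\mathcal D>-\mathcal D .$$

*Step 4: transport estimates.* Fix a source $j$, and let $\Gamma(s)$ be the inverse of $sV+A$ with row and column $j$ deleted. It is the Laplace transform of an entrywise nonnegative, exponentially decaying function. So $|\Gamma(s)|\le\Gamma(0)$ entrywise.

Since $\mathbf 1^TA=0$, we have $At^{(j)}=V\mathbf 1-\mathcal V\mathbf e_j$, where $\mathbf e_j$ is a unit vector. For another source $l$, consider

$$\big(t^{(j)}-t^{(l)}+t^{(l)}_j\mathbf 1\big)/\mathcal V .$$

This vector vanishes at $j$, and $A$ maps it to $\mathbf e_l-\mathbf e_j$. Its other entries therefore form column $l$ of $\Gamma(0)$. Since the ages are nonnegative,

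$$\Gamma_{il}(0)\le\gamma:=2t_w/\mathcal V\qquad(l\in S\setminus\{j\}).$$

Let $c\ge0$ be the column $(-A_{ij})_{i\ne j}$, so that $\Gamma(0)c=\mathbf 1$. On the cells $i\ne j$, equation (15) gives the two identities

$$T=\Gamma(s)(Eh+cT_j),\qquad T-T_j\mathbf 1=\Gamma(s)(Eh-sT_jV\mathbf 1).$$

On these cells $\Gamma(0)V\mathbf 1=t^{(j)}$, so

$$\hat T\le|T_j|+\gamma\hat h,\qquad \max_i|T_i-T_j|\le\gamma\hat h+|s|\,t_w\hat T .\tag{16}$$

*Step 5: a bound on $\hat T$ in case (b).* By Lemma 2 and the definition of $t_p$,

$$\theta=\mathbf 1w^TT+s\zeta,\qquad \|\zeta\|_\infty\le\frac{t_p\hat T}{1+\tau|s|}.\tag{17}$$

Choose the boiler $j$ with the least $|h_j|/k_j$. This ratio is at most $\hat h/K_G$, so $|y_j|\le(1+\tau|s|)\hat h/K_G$. By (5),

$$T_j=y_j+\frac{T_j-\theta_j}{1+\sigma s}.$$

Since $w$ is a probability vector, (16) and (17) give $|T_j-\theta_j|\le\gamma\hat h+|s|(t_w+t_p)\hat T$. Also $|1+\sigma s|\ge\max(1,\sigma|s|)$. Therefore

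$$\hat T\le|y_j|+2\gamma\hat h+\frac{t_w+t_p}{\sigma}\hat T .$$

Put $\chi=(1-(t_w+t_p)/\sigma)^{-1}$, which is finite and at least one by (6). Since $\rho=1/K_G+2\gamma$,

$$\hat T\le\chi\rho\,(1+\tau|s|)\,\hat h .\tag{18}$$

*Step 6: case (b).* By (5), $\mu y=E^TT+\theta/(\sigma s)$. By (15),

$$\operatorname{Re}h^\dagger E^TT=\operatorname{Re}T^\dagger(sV+A)T\ge0 .$$

It remains to prove that $|h^\dagger\theta|/|s|<\sigma\mathcal D$.

Let $X=|\mathbf 1^Th|/|s|$. Then $|s|X\le\hat h$. Moreover, the energy balance in (15) gives $X=\mathcal V|\bar T|\le\mathcal V\hat T$, which removes the singularity at $s=0$. By (18),

$$X\hat T\le\chi\rho\hat h\,(X+\tau\hat h),\qquad X^2\le\chi\rho\mathcal V\hat h\,(X+\tau\hat h).$$

The second inequality implies $X\le(\chi\rho\mathcal V+\tau)\hat h$. The first then gives $X\hat T\le\chi\rho(\chi\rho\mathcal V+2\tau)\hat h^2$. By (17) and (18), $\|\zeta\|_\infty\le\chi\rho t_p\hat h$. Using (15) and (6),

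$$\frac{|h^\dagger\theta|}{|s|}\le X\hat T+\hat h\|\zeta\|_\infty\le\chi^2K\rho(\rho\mathcal V+2\tau+t_p)\,\mathcal D<\chi^2\big(\sigma-2(t_w+t_p)\big)\mathcal D\le\sigma\mathcal D .$$

The last step is the inequality $1-2x\le(1-x)^2$.

*Step 7: conclusion.* In both cases (14) forces $h=0$ in every area. Then $T=0$ by (15), and the hydraulic states vanish by Lemma 2. In case (b), $(1+\sigma s)z=E^TT-\theta=0$. Finally,

$$0=\operatorname{Re}\omega^\dagger Y\omega\ge\sum_iD_i|\omega_i|^2,$$

so $\omega$, $p^G$ and the angle differences vanish. Hence no such eigenvector exists. ∎

### D. Proof of Theorem 7

The Jacobian is nonsingular, so the equilibrium is a $C^1$ function of the loads near zero. Suppose that it solves (7) for all small loads. Its frequency is then the multiplier $\omega$ in (8).

Fix a source $j$. The rows of the Jacobian that belong to $\xi_j$ and $T_j$ are $\dim\xi_j+1$ independent rows. The corresponding equations involve no load, and only the $\dim\xi_j+3$ variables $(\xi_j,T_j,T_j^{\rm in},\omega_{b(j)})$. The derivative of these variables with respect to the loads therefore has rank at most two. The same holds for the derivative of $(T_j,h_j,\omega)$.

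Eliminating the non-source cells from the steady state of (2) gives

$$h=(A_{SS}+\Lambda A_{\bar SS})T_S+\Lambda h^L_{\bar S}.$$

Consider three directions in which the loads can change, and denote derivatives by primes.

1. Move load between the two consumers in the hypothesis. The solution of (7) does not change, so $h'=0$ and $\omega'=0$. Since their columns of $\Lambda$ differ, $T_j'\neq0$ for some source $j$. Fix this source.
2. Evaluate (8) at $\omega=0$, with $\lambda=1$ in this area and $\lambda=0$ elsewhere. Choose the loads that make this point feasible. In this direction $h_j'=-k_j\ne0$ and $\omega'=0$.
3. Change only the total electric load. Then $\omega'\ne0$. Otherwise (8) and the heat balances would give $h'=0$, and the electric balance would fail.

The three vectors $(T_j',h_j',\omega')$ are linearly independent, which is a contradiction. ∎

### E. Proof of Theorem 9

The equilibrium does not depend on $\sigma$. We use the standard two-time-scale result [12, Thm. 11.4]: a linear system

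$$\dot x=\mathsf Ax+\mathsf Bz,\qquad \sigma\dot z=\mathsf Cx+\mathsf Dz$$

is exponentially stable for all large $\sigma$ if $\mathsf A$ and $\Pi=\mathsf D-\mathsf C\mathsf A^{-1}\mathsf B$ are Hurwitz. Here $x$ collects all the states other than $z$. Let $K_j(s)$ be the transfer function of source $j$. The linearization of (11) is $I_j\dot h_j=u_j$ with $I_j>0$.

*The matrix $\mathsf A$.* With $z=0$ we have $y=E^TT$, and the hydraulics do not feed back. By Lemma 2 we may omit them. For an eigenvector with $\operatorname{Re}s\ge0$, the pairing of Appendix C with $\mu=1$ gives

$$\sum_j\alpha\operatorname{Re}(\bar h_ju_j)+\sum_a\alpha_a\operatorname{Re}T^\dagger(sV+A)T-\operatorname{Re}P^\dagger\omega=0 .$$

All the terms are nonnegative. In particular, passivity of the generators and $\omega^\dagger L\delta=\bar s\,\delta^\dagger L\delta$ give $-\operatorname{Re}P^\dagger\omega\ge\sum_iD_i|\omega_i|^2$.

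So $\omega=0$, the temperature is uniform in each area, and $u_j=0$ for each source not of type (11). A boiler then gives $T=0$, and (2) gives $h=0$. The internal states vanish because their state matrices are Hurwitz, and then $L\delta=0$. Hence $\mathsf A$ is Hurwitz.

*The matrix $\Pi$.* We have $\Pi z=y-\theta$, evaluated at the steady state for constant $z$. There $AT=Eh$, so $h$ sums to zero in each area. Also $\theta=\mathbf 1w^TT$.

Let $c_j=\alpha n_j$, and let $D_{\rm tot}>0$ be the sum of the $D_i$ and the static gains of the generators. Then $\omega=-c^Th/D_{\rm tot}$. Viewing $\alpha$ as a diagonal matrix, we get

$$\alpha y=-Wh,\qquad W=\operatorname{diag}\big(\alpha/K_j(0)\big)+cc^T/D_{\rm tot},$$

where $1/K_j(0)=0$ for a heat pump (11). There is at most one of these per area, so $h^\dagger Wh>0$ whenever $h\neq0$. Since $z=E^TT-y$,

$$\operatorname{Re}h^\dagger\alpha z\ge h^\dagger Wh .\tag{19}$$

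Let $\mathcal U$ be the space of vectors that are constant on the sources of each area. Then $\theta\in\mathcal U$, and $h^\dagger\alpha x=0$ for $x\in\mathcal U$. If $z\in\mathcal U$, then (19) gives $h=0$. Conversely, if $h=0$, then $y=0$, the temperature is uniform in each area, and $z=\theta\in\mathcal U$. So $\Pi=-I$ on $\mathcal U$.

Any other eigenvalue $\lambda$ of $\Pi$ belongs to the map induced on the quotient by $\mathcal U$. It therefore has a vector $z\notin\mathcal U$ with $y-\lambda z\in\mathcal U$. Then $h\ne0$ and

$$-h^\dagger Wh=\lambda\,h^\dagger\alpha z .$$

By (19), $\operatorname{Re}\lambda<0$. This proves (a).

For (b), note that $q=0$ at every steady state, by Appendix A. So the equilibrium and $\Pi$ are unchanged. Scale $\beta$ by $\varepsilon$, and use $\kappa\pi$ and $\kappa q$ as variables. The added term is then $O(\varepsilon)$, and no other term depends on $\varepsilon$. Hence $\mathsf A$ remains Hurwitz for small $\varepsilon$.

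For (c), at the equilibrium each generator has marginal cost $-\omega^*$, and each source has marginal cost $u_j^*=n_j\omega^*-w^TT^*$. For (11) this value is zero. These are the optimality conditions of the convex problem. ∎

### F. Proof of Theorem 10

*(a)* Add $\beta$ times the second equation of (12) to the first. Since $m+\beta U=v$, the transport terms combine to give

$$C\dot\pi=B_hf+\beta(h^0+Eh-h^L).\tag{20}$$

The pressures and flows thus obey equations that contain neither masses nor temperatures. For $\Phi_h=\frac\kappa{2\beta}(\tilde\pi^TC\tilde\pi+\tilde f^TJ\tilde f)$ we obtain

$$\dot\Phi_h=\tilde\theta^T\tilde h-\frac\kappa\beta\,\tilde f^T\big(r(f)-r(f^*)\big)\le\tilde\theta^T\tilde h .$$

*(b)* As in [1], [2], let

$$\Phi_e=\frac12\sum_iM_i\tilde\omega_i^2+\sum_{\rm lines}B_{ik}\int_{\eta^*_{ik}}^{\eta_{ik}}(\sin x-\sin\eta_{ik}^*)\,dx .$$

Let $\Phi$ be the sum of $\Phi_e$, the storage functions of the generators, and, for each area, $\alpha$ times the sum of $\Phi_h$ and the storage functions of its sources. It has a strict local minimum at the equilibrium.

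Since $\alpha\tilde u_j\tilde h_j=\tilde\omega_{b(j)}\tilde p^P_j-\alpha\tilde\theta_j\tilde h_j$, all the supply terms cancel, and

$$\dot\Phi\le-\sum_iD_i\tilde\omega_i^2-\sum_a\frac{\alpha\kappa}\beta\tilde f^T\big(r(f)-r(f^*)\big)-\sum_{\rm generators}\phi-\sum_{\rm sources}\alpha\phi .$$

Take a small compact invariant sublevel set on which $v>0$. On a complete solution in this set with $\dot\Phi\equiv0$, we have $\tilde\omega=0$ and $\tilde f=0$. All sources and generators, with their inputs, are at equilibrium.

In particular, $\tilde\pi=0$ at the sources. The momentum equation gives $B_h^T\tilde\pi=0$, so $\tilde\pi=0$ everywhere. Equation (1a) gives $\sum B_{ik}\tilde\eta_{ik}(\sin\eta_{ik}-\sin\eta^*_{ik})=0$, so $\tilde\eta=0$. By LaSalle's theorem, all these states converge.

The masses obey $\dot m=Q(t)m$. The matrix $Q(t)$ has zero column sums, and its off-diagonal entries are formed from the rates $|f_e|/v_{o(e)}\ge0$. So $m$ stays positive, with sum $\mathcal V$.

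Moreover, $Q(t)$ converges to an irreducible matrix $Q^*$, which is Hurwitz on the vectors of zero sum and satisfies $Q^*m^*=0$. In

$$\dot{\tilde m}=Q^*\tilde m+(Q(t)-Q^*)m,$$

the last term has zero sum and tends to zero. Hence $m\to m^*$, and $U=(v-m)/\beta$ also converges.

*(c)* Let $\varphi=f^*-f^0$. By (20) and (12),

$$B_h\varphi=-\beta(Eh^*-h^L),\qquad r(f^*)-r(f^0)=-B_h^T\pi^* .$$

The first identity gives the heat balance in (7). The second shows that $\varphi$ always flows from higher to lower $\pi^*$.

For a link with $\varphi_e\ne0$, split the cells at a pressure strictly between those of its two ends. Every link across this cut carries $\varphi$ in the same direction, and the total is at most $\beta d$. So $|\varphi_e|\le\beta d$ on every link.

Summing the pressure drops along a path gives

$$|\theta^*_j-\theta^*_l|\le\kappa\ell\beta d=C_\Sigma\ell d/\mathcal V$$

for any two sources. The argument for (9) uses only the balances and the static characteristics. Applying it with $\lambda_a$ at the midpoint of the range of the readings gives (13). ∎

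### G. Proof of Proposition 11

Every zero in $\operatorname{Re}s>0$ of

$$1+\frac{k}{1+\tau s}\cdot\frac{\sigma s\,\mathbf e_1^T+H(s)}{1+\sigma s}\,(sV+A)^{-1}\mathbf e_1$$

is an eigenvalue of the closed loop. In the variables $\kappa\pi$ and $\kappa q$, system (3) depends on the volumes only through $w$. So $H$ does not depend on $\mathcal V$.

Put $s=\nu/\mathcal V$, and let $1/\mathcal V$ and $\sigma/\mathcal V$ tend to zero. The function converges locally uniformly on $\operatorname{Re}\nu>0$ to

$$1+k\,\frac{\sum_{i=1}^nw_i(1+\nu/n)^{-i}}{1-(1+\nu/n)^{-n}} .$$

As $n\to\infty$, this in turn converges locally uniformly to $\Psi(\nu)/(1-e^{-\nu})$, where

$$\Psi(\nu)=1-e^{-\nu}+k\int_0^1w(x)e^{-\nu x}\,dx .$$

Here $w(x)=w_s$ on $[0,3/4]$ and $w(x)=w_r$ elsewhere, with $w_s/w_r=\beta_s/\beta_r>1$.

For $k=0$, the function $\Psi$ has a simple zero at $\nu=2\pi\mathrm i$, with derivative one. For small $k>0$ this zero satisfies

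$$\operatorname{Re}\nu=-k\int_0^1w(x)\cos(2\pi x)\,dx+O(k^2)=\frac{k(w_s-w_r)}{2\pi}+O(k^2)>0 .$$

Fix such a $k$. By Hurwitz's theorem, a zero in the right half-plane persists for some large $n$. Applying the theorem again, it persists for all sufficiently small $1/\mathcal V$ and $\sigma/\mathcal V$. ∎
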